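\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{proposition}{Proposition}
\newcommand{\vecc}{\boldsymbol{c}}
\newcommand{\vecs}{\boldsymbol{s}}
\newcommand{\vecu}{\boldsymbol{u}}
\newcommand{\vecv}{\boldsymbol{v}}
\newcommand{\vecw}{\boldsymbol{w}}
\newcommand{\setc}{\mathcal{C}}
\DeclareMathOperator{\expop}{\mathbb{E}}
\DeclareMathOperator{\entop}{\mathbb{H}}
\DeclareMathOperator{\kl}{\mathbb{D}}
\newcommand{\oleq}[1]{\overset{(\mathrm{#1})}{\leq}}
\newcommand{\ogeq}[1]{\overset{(\mathrm{#1})}{\geq}}

\title{A Short Analysis of\\Arithmetic Distribution Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Baur and B\"ocherer on arithmetic distribution matching (ADM). As in their analysis, source and target are non-degenerate binary memoryless sources and arithmetic is exact. The theorem says that the informational divergence of ADM is bounded independently of the input length, that the normalized divergence vanishes, and that the entropy rate tends to the target entropy. The divergence bound, with its original constant, is obtained from a weighted average of two interval lengths. The entropy rate is obtained from Gibbs' inequality for a tilted target distribution, which replaces the theory of rooted trees with probabilities. For fixed source and target, the same inequality bounds the rate error by $O(n^{-1/2})$ at input length $n$.
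\end{abstract}

\section{Introduction}

A \emph{distribution matcher} is an invertible encoder whose output imitates a prescribed discrete memoryless source (DMS). Arithmetic distribution matching (ADM), due to Baur and B\"ocherer \cite{baur}, is a fixed-to-variable length matcher that needs no stored codebook. For non-degenerate binary source and target and exact arithmetic, their main result has two parts. First, the probability of each codeword is within a constant factor of its target probability, so the divergence is bounded and the divergence per output bit vanishes. Second, the entropy per output bit tends to the target entropy.

In \cite{baur}, the first part is proved by rescaling the last step of the encoder and distinguishing two cases. The second part is quoted from B\"ocherer and Amjad \cite[Proposition~6]{trees}, see also \cite{revisited}, and this is where most of the work lies. That proof uses the leaf-average node-sum interchange theorem to write length, entropy, and divergence as sums over the nodes of a tree. It then applies Pinsker's inequality at each node, separates the nodes whose branching distribution is close to the target from the others, and invokes the continuity of entropy. Two later works are also related. Schulte and Geiger \cite[Section~III]{schulte} connect divergence and rate through the average letter distribution of a fixed-length codebook. Liu \emph{et al.} \cite[Theorem~18]{liu} treat matching as coding with letter costs and determine the least normalized divergence at a given expansion factor.

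This note proves both parts from the definitions. The main simplification concerns the second part, which follows from one inequality and the derivative of an explicit function at one point. It needs no chain rules, letter frequencies, Pinsker's inequality, or continuity of entropy, and no optimization problem is solved. For the first part, we keep the geometric idea of \cite{baur}, which is to look one step before the encoder stops, and replace the rescaling and the case distinction by an average.

The tools are classical. Gibbs' inequality with exponential weights is the standard converse for coding with letter costs \cite{krause}, and tilted distributions appear in Campbell's coding theorem \cite{campbell}. Our inequality \eqref{eq:key} is a bound of this type, namely a linear lower bound for the trade-off studied in \cite{liu}. Letting the tilt tend to zero from both sides is a familiar step in large deviations theory \cite{ellis}. No result of these papers is assumed below.

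Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:adm} recalls the matcher. Section~\ref{sec:analysis} contains the complete proof, and Section~\ref{sec:numerical} gives an example. The appendix adds a bound on the speed of convergence.

\section{Fixed-to-Variable Length Matching}
\label{sec:prelim}

The source $P_S$ and the target $P_Z$ are distributions on $\{0,1\}$. Throughout, both are \emph{non-degenerate}, i.e., each letter has positive probability. This is implicit in \cite{baur}, whose bounds are otherwise infinite. We write
\begin{align}
p=P_Z(0),\qquad q=P_Z(1)=1-p.\nonumber
\end{align}
A matcher maps $n\geq 1$ independent source bits to a codeword $Y$ of length $\ell(Y)$. We denote by $\setc$ the finite set of codewords that occur.

\subsection{Interval Representation}

Let $P$ be any non-degenerate distribution on $\{0,1\}$. For a binary word $\vecw$, define
\begin{align}
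P^*(\vecw)=\prod_{i=1}^{\ell(\vecw)}P(w_i).\nonumber
\end{align}
Assign $[0,1)$ to the empty word. To \emph{refine} the interval of $\vecw$, cut it in the ratio $P(0):P(1)$, and assign the left piece to $\vecw0$ and the right piece to $\vecw1$. All intervals are closed on the left and open on the right. The interval of $\vecw$ has length $P^*(\vecw)$. The intervals of two words are nested if one word is a prefix of the other, and disjoint otherwise. A prefix-free codebook therefore satisfies Kraft's inequality
\begin{align}
\sum_{\vecc\in\setc}P^*(\vecc)\leq 1\label{eq:kraft}
\end{align}
for \emph{every} such $P$. We write $I(\vecw)$ for the intervals defined by $P_S$ and $J(\vecw)$ for those defined by $P_Z$. The length of an interval is denoted by $|\cdot|$.

\subsection{Informational Divergence}

We abbreviate entropy, expected length, and divergence by
\begin{align}
H&=\entop(P_Y),\qquad L=\expop[\ell(Y)],\nonumber\\
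D&=\kl(P_Y\Vert P_Z^*)=\expop\left[\log_2\frac{P_Y(Y)}{P_Z^*(Y)}\right].\nonumber
\end{align}
The \emph{entropy rate} is $H/L$ and the \emph{normalized divergence} is $D/L$. By definition,
\begin{align}
\expop[-\log_2P_Z^*(Y)]=H+D.\label{eq:cross}
\end{align}
If $\setc$ is prefix-free, then $\ln x\leq x-1$ and \eqref{eq:kraft} give $\expop[\ln(P^*(Y)/P_Y(Y))]\leq\sum_{\vecc\in\setc}P^*(\vecc)-1\leq0$. This is Gibbs' inequality
\begin{align}
H\leq\expop[-\log_2P^*(Y)],\label{eq:gibbs}
\end{align}
and it again holds for every non-degenerate $P$.

\section{Arithmetic Distribution Matching}
\label{sec:adm}

We restate the algorithms of \cite[Section~III]{baur}, with all intervals computed exactly.

\subsection{Encoder}

Let $\vecs$ be the input and let $I=I(\vecs)=[a,b)$.
\begin{enumerate}
\item While reading $\vecs$, the encoder extends its output by a bit whenever the $J$-interval of the extended word contains the current source interval. It arrives at a word $\vecu$ such that $I$ lies in $J(\vecu)$, but in neither $J(\vecu0)$ nor $J(\vecu1)$. This word is finite because $|I|>0$ and the $J$-intervals shrink geometrically. The point $m$ at which $J(\vecu)$ is cut satisfies $a<m<b$.
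\item The encoder refines $J(\vecu0)$ level by level until a piece $A$ lies in $I$. In the same way, it refines $J(\vecu1)$ until a piece $B$ lies in $I$. The codeword $\vecc$ is the word of the longer of the two intervals $A$ and $B$. Ties are broken arbitrarily.
\end{enumerate}
The proof of Proposition~\ref{prop:ratio} will show that both searches stop and that $A$ and $B$ are unique.

\subsection{Decoder}

By construction, $J(\vecc)\subseteq I(\vecs)$. Distinct inputs have disjoint intervals, so their codewords have disjoint intervals too. Hence the encoder is one-to-one, $\setc$ is prefix-free, and
\begin{align}
P_Y(\vecc)=|I(\vecs)|,\qquad H=n\entop(P_S).\label{eq:onetoone}
\end{align}
The decoder keeps the longest word $\vecv$ of at most $n$ bits such that $I(\vecv)$ contains the $J$-interval of the code bits read so far. Since $I(\vecv)$ and $I(\vecs)$ both contain $J(\vecc)$, the word $\vecv$ is a prefix of $\vecs$. It equals $\vecs$ at the latest when all of $\vecc$ has been read.

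\section{Analysis}
\label{sec:analysis}

\subsection{Informational Divergence}

\begin{proposition}\label{prop:ratio}
For non-degenerate binary $P_S$ and $P_Z$ and any $n\geq1$, every ADM codeword $\vecc\in\setc$ satisfies
\begin{align}
1\leq\frac{P_Y(\vecc)}{P_Z^*(\vecc)}\leq\frac{1}{pq}.\nonumber
\end{align}
\end{proposition}
\begin{IEEEproof}
The ratio equals $|I|/|J(\vecc)|$, which is at least one. For the upper bound, let $A_j=J(\vecu01^j)$, $j\geq0$, be the piece of $J(\vecu0)$ on level $j$ that ends at $m$. Its length is $q^j|A_0|$, so there is a first $j$ with $A_j\subseteq I$.

If $j=0$, then $A=A_0=[a,m)$. If $j\geq1$, then $A_{j-1}$ begins to the left of $a$, and hence so does every piece on the levels $0,\dotsc,j$ other than $A_j$. Thus $A=A_j$ and $|A|=q|A_{j-1}|$. This proves the first of the inequalities
\begin{align}
|A|\geq q(m-a),\qquad |B|\geq p(b-m).\label{eq:sides}
\end{align}
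The second is its mirror image, since the pieces $J(\vecu10^j)$ begin at $m$ and shrink by the factor $p$. We conclude that
\begin{align}
|J(\vecc)|\ogeq{a}p|A|+q|B|\ogeq{b}pq(b-a)=pq|I|\nonumber
\end{align}
where (a) holds because a maximum is at least a weighted average and (b) uses \eqref{eq:sides}.
\end{IEEEproof}

Taking logarithms and expectations yields
\begin{align}
0\leq D\leq\log_2\frac{1}{pq}.\label{eq:div}
\end{align}
For uniform $P$, inequality \eqref{eq:gibbs} reads $H\leq L$. With \eqref{eq:onetoone}, we obtain
\begin{align}
0\leq\frac{D}{L}\leq\frac{\log_2\frac{1}{pq}}{n\entop(P_S)}\overset{n\to\infty}{\longrightarrow}0.\label{eq:normalized}
\end{align}

\subsection{Rate}

\begin{proposition}\label{prop:rate}
For fixed non-degenerate binary $P_S$ and $P_Z$, the entropy rate of ADM satisfies
\begin{align}
\lim_{n\to\infty}\frac{H}{L}=\entop(P_Z).\nonumber
\end{align}
\end{proposition}
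\begin{IEEEproof}
For real $t$, define
\begin{align}
f(t)=\log_2(p^{1-t}+q^{1-t}),\quad P_t(z)=\frac{P_Z(z)^{1-t}}{2^{f(t)}}.\nonumber
\end{align}
Then $P_t$ is a non-degenerate distribution, and
\begin{align}
-\log_2P_t^*(Y)=-(1-t)\log_2P_Z^*(Y)+\ell(Y)f(t).\nonumber
\end{align}
By \eqref{eq:gibbs} and \eqref{eq:cross}, we have $H\leq(1-t)(H+D)+Lf(t)$, that is,
\begin{align}
t\,\frac{H}{L}\leq f(t)+(1-t)\frac{D}{L}.\label{eq:key}
\end{align}
Fix $t>0$ and apply \eqref{eq:key} to $-t$ and to $t$. Since $D/L\to0$ by \eqref{eq:normalized},
\begin{align}
\frac{f(-t)}{-t}\leq\liminf_{n\to\infty}\frac{H}{L}\leq\limsup_{n\to\infty}\frac{H}{L}\leq\frac{f(t)}{t}.\nonumber
\end{align}
Now let $t\to0$. Because $f(0)=0$, both outer terms tend to $f'(0)=-p\log_2p-q\log_2q=\entop(P_Z)$.
\end{IEEEproof}

By \eqref{eq:onetoone}, the conversion rate $n/L$ tends to $\entop(P_Z)/\entop(P_S)$. This completes the proof of the main result of \cite{baur}.

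The proof of Proposition~\ref{prop:rate} uses only that the codebooks are prefix-free and that $D/L\to0$. With $f(t)=\log_2\sum_zP_Z(z)^{1-t}$, it applies unchanged to any fixed target with positive probabilities on a finite alphabet. The tree method gives additional information about the branching distributions \cite{trees}, but this information is not needed for the rate.

\subsection{Binary Data Compression}

For $p=q=1/2$, the left-hand side of \eqref{eq:cross} is $L$. Thus \eqref{eq:onetoone} and \eqref{eq:div} give
\begin{align}
L=H+D\leq n\entop(P_S)+2,\nonumber
\end{align}
which is the compression bound of \cite[Section~IV-C]{baur}.

\section{Numerical Example}
\label{sec:numerical}

Take $P_S(0)=0.5$, $p=0.3$, and $n=2$, as in \cite[Fig.~4]{baur}. For the input $01$, we have $I=[0.25,0.5)$, the word $\vecu$ is empty, and $m=0.3$. The two searches return $A=J(0111111)$ and $B=J(100)$. In agreement with \eqref{eq:sides},
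\begin{align}
|A|&=0.3\cdot0.7^6\approx0.0353\geq0.7\cdot0.05,\nonumber\\
|B|&=0.7\cdot0.3^2=0.063\geq0.3\cdot0.2.\nonumber
\end{align}
The codeword is $100$. Its probability ratio is $0.25/0.063\approx3.97$, while the bound is $1/(pq)\approx4.76$.

For the inputs $00$ and $11$, that figure corresponds to a slightly different convention, in which each search refines at least once and keeps the piece adjacent to $m$. Our analysis covers this convention too. It matters only when a search would have stopped on level zero, and then the corresponding inequality in \eqref{eq:sides} holds with equality.

\appendices
\section{Speed of Convergence}

The following bound is not needed above. It shows that \eqref{eq:key} also controls the rate at finite input lengths.

\begin{proposition}\label{prop:speed}
For non-degenerate binary $P_S$ and $P_Z$ and any $n\geq1$, ADM satisfies
\begin{align}
\left|\frac{H+D}{L}-\entop(P_Z)\right|\leq\left|\log_2\frac{p}{q}\right|\sqrt{\frac{\ln2}{2}\cdot\frac{D}{L}}.\nonumber
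\end{align}
\end{proposition}
\begin{IEEEproof}
Let $\gamma=\frac{\ln2}{8}(\log_2\frac{p}{q})^2$ and $x=(H+D)/L-\entop(P_Z)$. As in the proof of Hoeffding's lemma \cite{hoeffding},
\begin{align}
f''(t)=(\ln2)\,P_t(0)P_t(1)\Bigl(\log_2\frac{p}{q}\Bigr)^2\leq2\gamma,\nonumber
\end{align}
so $f(t)\leq t\entop(P_Z)+\gamma t^2$ by Taylor's theorem. Inserting this into \eqref{eq:key} shows that $\gamma t^2-xt+D/L\geq0$ for all real $t$. If $\gamma=0$, this forces $x=0$. If $\gamma>0$, the discriminant is not positive. In both cases $x^2\leq4\gamma D/L$, which is the claim.
\end{IEEEproof}

Together with \eqref{eq:normalized}, this gives $|H/L-\entop(P_Z)|=O(n^{-1/2})$ for fixed source and target. For the distributions of Section~\ref{sec:numerical} and $n=10^4$, the rate error is less than $0.0111$.

\end{document}
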